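\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RS}{\mathcal{R}_{\mathrm{SeqSid}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{How Far Can \Sidak\ Adaptive Filtering Be Uniformly Improved?\\ The Asymptotic Power Envelope for a Single Replicated Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

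\begin{abstract}
AdaFilter identifies features that carry a signal in at least $u$ of $n$ studies. Tran (2026, arXiv:2610.29266) uniformly improved it by \Sidak\ corrections, obtaining AdaFilter-SeqSid. We study all procedures that retain the rejections of AdaFilter-SeqSid and control the family-wise error rate (FWER) for independent valid $p$-values. In finite samples, each agrees with AdaFilter-SeqSid almost everywhere on the event that the latter's final \Sidak\ constraint is tight. In any fixed finite normal mixture, the probability of this event tends to $1/u$ as the number of features grows. For one Gaussian signal among null features, we then determine the best limiting power over the whole class, apart from boundary cases. When AdaFilter-SeqSid misses the signal, this power is $0$, $(u-2+e^{1-u})/u$ or $1-1/u$, according to explicit conditions on the signal strengths. One procedure with finite-sample FWER control attains all three values without knowing those strengths.
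\end{abstract}

\section{Introduction}\label{sec:intro}

A finding is more credible when several independent studies support it. Suppose that $n$ studies examine the same $m$ features, and that $P_{ij}$ is a $p$-value for the \textit{base} null hypothesis that feature $i\in[m]:=\{1,\dots,m\}$ has no effect in study $j\in[n]$. For $u\in\{2,\dots,n\}$, the partial conjunction (PC) null $H_i^{u/n}$ of \citet{BH08} states that fewer than $u$ base nulls of feature $i$ are false. Writing $\cH_0$ for the set of true PC nulls, we seek a rejection set $\cR\subseteq[m]$ whose family-wise error rate (FWER), $\Pr(\cR\cap\cH_0\neq\varnothing)$, is at most $\alpha\in(0,1)$.

The AdaFilter procedures of \citet{Wang22} correct for multiplicity only over the features that already look promising in $u-1$ studies. \citet{Tran26} replaced their two Bonferroni corrections by \Sidak\ corrections. This produced a chain of nested rejection sets, all controlling the FWER under independence, whose largest member is that of AdaFilter-SeqSid. That paper also proved that the \Sidak\ transformation is the best one in a class of increasing transformations of the AdaFilter statistics.

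It remains to ask how far the chain can be continued by arbitrary procedures. There appears to be ample room. Under the global null, AdaFilter-SeqSid has limiting FWER $1-(1-\alpha)^{1/u}\approx\alpha/u$, and it ignores the $n-u$ largest $p$-values of every feature. We show that only a precisely determined part of this room can be used.

Other work on the conservativeness of AdaFilter includes the null-proportion adjustment of \citet{Tran25} and the empirical Bayes method of \citet{LiuLin26}. Their guarantees are asymptotic and concern the $k$-FWER and the false discovery rate (FDR), respectively. On the side of optimality, \citet{WangOwen19} studied admissibility for a single PC null, and \citet{LRS05} and \citet{GS08} proved optimality of step-down procedures within monotone classes. \citet{GHS21} related the admissibility of closed testing to exhaustion of the level, and noted that improvements for a fixed family of hypotheses require separate arguments. Our upper bounds build on the principle that an exhausted level prevents improvement. For the FDR, small uniform improvements were given by \citet{SG17} and \citet{IWR26}. The idea of retaining a procedure's rejections and spending its unused error budget on a second test appears in \citet{LFL22}; see also \citet{Ramdas26}. We know of no earlier bound on the power of arbitrary uniform improvements of an AdaFilter procedure.

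Our results hold for fixed $u$, $n$ and $\alpha$, and are as follows.
\begin{itemize}
\item Every uniform improvement of AdaFilter-SeqSid coincides with it at almost every data set where its final \Sidak\ constraint is tight. In a fixed finite normal mixture, this event has limiting probability $1/u$ as $m\to\infty$. Under the global null, every uniform improvement has the same limiting FWER as AdaFilter-SeqSid (Section~\ref{sec:limits}).
\item For a single Gaussian signal at a random position among null features, we find the limiting power envelope of all uniform improvements, apart from boundary cases. A signal that AdaFilter-SeqSid misses can be found with limiting power at most $1-1/u$, and we identify when the exact value is $0$, $(u-2+e^{1-u})/u$ or $1-1/u$ (Section~\ref{sec:envelope}).
\item The envelope is attained by one explicit procedure, which controls the FWER in finite samples for independent valid $p$-values (Section~\ref{sec:procedure}).
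\end{itemize}
These bounds assume no monotonicity, symmetry or threshold form of the competing procedure. Section~\ref{sec:framework} fixes notation, Section~\ref{sec:discussion} discusses the scope of the results, and the appendices contain the proofs.

\section{The AdaFilter-SeqSid Procedure}\label{sec:framework}

A \textit{configuration} specifies which base nulls are true, together with a law under which the $P_{ij}$ are mutually independent and $\Pr(P_{ij}\le t)\le t$ for every true base null. The other $p$-values have arbitrary laws, and may be constants. This is the model of \citet[Theorem~4.3]{Tran26}. The \textit{global null}, with probability $\Pr_0$, is the configuration in which all base nulls are true and all $p$-values are uniform.

\Sidak\ corrections become linear on a logarithmic scale. Put
\[
r=n-u+1,\qquad \lambda=-\log(1-\alpha),\qquad X_{ij}=-r\log(1-P_{ij})\in[0,\infty].
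\]
We call the $X_{ij}$ \textit{entries}. A uniform $p$-value gives an exponential entry with mean $r$. Let $f_i$ and $s_i$ be the $(u-1)$th and $u$th smallest entries of feature $i$. The \Sidak\ filtering statistic and PC $p$-value of \citet{Tran26} are $1-e^{-f_i}$ and $1-e^{-s_i}$, so Definition~4.2 of that paper reads as follows.

\begin{definition}[AdaFilter-SeqSid]
Starting from $\cR^{(0)}=\varnothing$, let
\[
t_k=\sup\bigl\{t\in[0,\lambda]:t\,\#\{i\notin\cR^{(k-1)}:f_i<t\}\le\lambda\bigr\}
\]
and $\cR^{(k)}=\cR^{(k-1)}\cup\{i:s_i<t_k\}$. The output $\RS$ is the set at which this sequence stabilises.
\end{definition}

The iteration has a first-passage description. Define
\begin{equation}\label{eq:tau}
M(t)=\#\{i:f_i\le t\le s_i\},\qquad \tau=\min\{t\ge0:t\max(1,M(t))\ge\lambda\}.
\end{equation}
The minimum exists because $M$ is upper semicontinuous, and $0<\tau\le\lambda$.

\begin{lemma}[First-passage form]\label{lem:passage}
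For every data set, $\RS=\{i:s_i<\tau\}$.
\end{lemma}

We call the features in $\cA=\{i:f_i<\tau\le s_i\}$ \textit{pending}: they pass the filter but are not rejected. The \textit{surplus} is
\[
\Delta=\lambda-\tau|\cA|.
\]
Since $M(t)=|\cA|$ just below $\tau$, we have $\Delta\ge0$. The surplus vanishes exactly when the final \Sidak\ constraint holds with equality.

\begin{definition}[Uniform improvements]
The class $\cU_m$ consists of all measurable procedures $\cR$ for $m$ features such that $\RS\subseteq\cR$ for every data set and the FWER of $\cR$ is at most $\alpha$ under every configuration.
\end{definition}

\section{Limits on Uniform Improvements}\label{sec:limits}

The surplus at the observed data limits what any improvement can do there.

\begin{theorem}[Finite-sample limit]\label{thm:finite}
Let $\cR\in\cU_m$.
\begin{enumerate}
\item For every $\delta\ge0$, $\Pr_0(\cR\neq\RS,\ \Delta\le\delta)\le1-e^{-\delta}$.
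\item $\cR=\RS$ at Lebesgue-almost every $p$-value matrix with $\Delta=0$. Hence $\Pr(\cR\neq\RS)\le\Pr(\Delta>0)$ whenever the $p$-values have a joint density.
\end{enumerate}
\end{theorem}

To evaluate this bound, consider two-sided Gaussian $p$-values,
\begin{equation}\label{eq:gauss}
P_{ij}=2\Phi(-|Z_{ij}|),\qquad Z_{ij}\sim\mathrm N(\theta_{ij},1)\ \text{independently, given the effects }\theta_{ij}.
\end{equation}
In a \textit{finite normal mixture}, the vectors $(\theta_{i1},\dots,\theta_{in})$ are independent draws from a law with finite support that does not depend on $m$. Examples are the global null and the first simulation model of \citet{Tran26}.

We also need the effect of one additional pending feature. Let $(\tau_0,\Delta_0,\cR_0)$ denote $(\tau,\Delta,\RS)$ for the given features. Let $(\tau_1,\Delta_1,\cR_1)$ denote the same quantities after adding a dummy feature with $f=0$ and $s=\infty$.

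\begin{theorem}[Limiting behaviour of the surplus]\label{thm:surplus}
In a finite normal mixture, the following hold for $h\in\{0,1\}$ as $m\to\infty$:
\begin{enumerate}
\item $\tau_h=m^{-1/u+o_p(1)}$ and $\Pr(\cR_0=\cR_1)\to1$;
\item $\Pr(\Delta_h=0)\to1/u$ and $\Pr(\Delta_0=\Delta_1=0)\to e^{1-u}/u$;
\item $\Pr(0<\Delta_h<m^{-1/u-\xi})\to0$ for every $\xi>0$.
\end{enumerate}
\end{theorem}

Informally, $M(t)$ grows like $t^{u-1}$. A fraction $1/u$ of the growth of $tM(t)$ is therefore continuous, and the rest comes from jumps. A surplus arises when the level $\lambda$ is crossed by a jump.

\begin{corollary}[Unavoidable conservativeness]\label{cor:conservative}
Let $\cR\in\cU_m$ be chosen arbitrarily for each $m$.
\begin{enumerate}
\item In a finite normal mixture, $\liminf_m\Pr(\cR=\RS)\ge1/u$.
\item Under the global null, the FWER of $\cR$ tends to $1-(1-\alpha)^{1/u}$.
\end{enumerate}
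\end{corollary}

\section{A Procedure Attaining the Limits}\label{sec:procedure}

If $H_i^{u/n}$ is true, then some set $T$ of $u-1$ studies contains all false base nulls of feature $i$. We test each possible $T$, using the studies in $T$ to weight the features and the other studies to test them. This division of roles follows the cross-screening idea of \citet{BH18} and \citet{ZSR18}.

For $T\subseteq[n]$ with $|T|=u-1$, let $Q_{iT}$ be Fisher's combination $p$-value of $(P_{ij})_{j\notin T}$. Define
\[
w_{iT}=\Bigl(C_m\,\#\Bigl\{l\in[m]:\prod_{j\in T}P_{lj}\le\prod_{j\in T}P_{ij}\Bigr\}\Bigr)^{-1},
\qquad C_m=\binom n{u-1}\sum_{k=1}^m\frac1k,
\]
so that $\sum_{i,T}w_{iT}\le1$. Let $\cR^{iT}$ and $\Delta^{iT}$ be the rejection set and surplus of AdaFilter-SeqSid after replacing $P_{ij}$ by $1$ for all $j\notin T$. Finally, let $Q_i^*$ be Fisher's combination of the $n-2u+2$ largest $p$-values of feature $i$, with $Q_i^*=1$ if $n<2u-1$. This is the Fisher PC $p$-value at replicability level $2u-1$.

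\begin{definition}[AdaFilter-Env]\label{def:env}
Put $\varepsilon=(1-\alpha)^2$. A set $T$ of $u-1$ studies is \textit{cleared} for feature $i$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\cR^{iT}\subseteq\RS$ and $Q_{iT}<\varepsilon w_{iT}\Delta^{iT}$;
\item[(b)] $i\in\cA$, $X_{ij}\ge\tau$ for some $j\in T$, and $Q_i^*<\varepsilon\tau/r$.
\end{itemize}
AdaFilter-Env rejects $\RS$ and every feature for which all such sets $T$ are cleared.
\end{definition}

Rule (a) draws on the surplus. Rule (b) draws on the slack in the conditional validity inequality when a feature passes the filter with the help of a null $p$-value.

\begin{theorem}[FWER control]\label{thm:fwer}
AdaFilter-Env belongs to $\cU_m$ for every $m$.
\end{theorem}

\section{The Power Envelope for a Single Signal}\label{sec:envelope}

Fix $\rho_1\ge\dots\ge\rho_n\ge0$ with $\rho_u>0$. In the \textit{single-signal model}, $I$ is uniform on $[m]$ and \eqref{eq:gauss} holds with
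\[
\theta_{Ij}=\sqrt{2\rho_j\log m},\qquad\theta_{ij}=0\quad(i\neq I).
\]
This is the usual calibration for sparse signals \citep{DJ04}, and gives $P_{Ij}=m^{-\rho_j+o_p(1)}$. The power of $\cR$ is $\Pr(I\in\cR)$, and the \textit{power envelope} is
\[
\pi_m^*=\sup_{\cR\in\cU_m}\Pr(I\in\cR).
\]
The supremum includes procedures tailored to $\rho_1,\dots,\rho_n$. Write $\Sigma_k=\sum_{j\ge k}\rho_j$, with $\Sigma_k=0$ for $k>n$, and let
\[
\Gamma=\min(\Sigma_1-1,\ \Sigma_u).
\]

\begin{theorem}[Asymptotic power envelope]\label{thm:envelope}
In the single-signal model, the power of AdaFilter-SeqSid tends to $1$ if $\rho_u>1/u$. If $\rho_u<1/u$, its power tends to $0$, and the following hold.
\begin{enumerate}
\item If $\Gamma<1/u$, then $\pi_m^*\to0$.
\item If $\Gamma>1/u$ and $\rho_{u-1}<1/u$, then $\pi_m^*\to1-1/u$.
\item If $\Gamma>1/u$, $\rho_{u-1}>1/u$ and $\Sigma_{2u-1}>1/u$, then $\pi_m^*\to1-1/u$.
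\item If $\Gamma>1/u$, $\rho_{u-1}>1/u$ and $\Sigma_{2u-1}<1/u$, then $\pi_m^*\to(u-2+e^{1-u})/u$.
\end{enumerate}
In every case, the power of AdaFilter-Env has the same limit as $\pi_m^*$.
\end{theorem}

None of these limits depends on $\alpha$. If all strengths equal $\rho<1/u$, then $\Gamma=n\rho-1$, which gives the following special case.

\begin{corollary}[Equal strengths]
In the single-signal model with $\rho_1=\dots=\rho_n=\rho$,
\[
\lim_{m\to\infty}\pi_m^*=
\begin{cases}
0,&\rho<\min\{(u+1)/(un),\,1/u\},\\
1-1/u,&(u+1)/(un)<\rho<1/u,\\
1,&\rho>1/u.
\end{cases}
\]
The middle range is nonempty if and only if $n\ge u+2$.
\end{corollary}

These limits reflect the requirement to retain $\RS$. Without that requirement, one may reject feature $i$ when $Q_{iT}<\alpha w_{iT}$ for all $T$. This rule controls the FWER by a union bound, and \eqref{eq:rank} below shows that its power tends to $1$ whenever $\Gamma>0$. Table~\ref{tab:examples} gives examples. Its last two rows show that strengthening a signal can lower the envelope.

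\begin{table}[ht]
\centering
\caption{Limits from Theorem~\ref{thm:envelope}. In every row, AdaFilter-SeqSid has limiting power $0$, and some FWER-controlling procedure has limiting power $1$.}\label{tab:examples}
\begin{tabular}{clcc}
\toprule
$u/n$&$(\rho_1,\dots,\rho_n)$&Case&$\lim\pi_m^*$\\
\midrule
$2/4$&$(0.3,0.3,0.3,0.3)$&(i)&$0$\\
$2/4$&$(1,0.4,0.4,0.4)$&(iii)&$1/2$\\
$2/3$&$(1,0.4,0.4)$&(iv)&$1/(2e)\approx0.184$\\
$3/5$&$(0.3,0.3,0.3,0.3,0.3)$&(ii)&$2/3$\\
$3/5$&$(0.4,0.4,0.3,0.3,0.3)$&(iv)&$(1+e^{-2})/3\approx0.378$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds use conservative null $p$-values, which the model permits. The ceiling $1-1/u$ persists without them in two situations. Following \citet{Wang22}, call a procedure \textit{partially monotone} if lowering a feature's own $p$-values never undoes its rejection.

\begin{theorem}[Exactly uniform nulls]\label{thm:uniform}
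For each $m$, let $\cR\supseteq\RS$ control the FWER at level $\alpha$ under all configurations whose null $p$-values are exactly uniform. Consider the single-signal model with $\rho_u<1/u$. If $\rho_{u-1}>1/u$, or if each $\cR$ is partially monotone, then $\limsup_m\Pr(I\in\cR)\le1-1/u$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

In the single-signal model, no uniform improvement of AdaFilter-SeqSid moves the boundary $\rho_u=1/u$ for detection with probability tending to one. Below that boundary, a uniform improvement can nevertheless raise the limiting power from $0$ to as much as $1-1/u$. Whether it succeeds depends on whether the null features happen to leave a surplus. A method that reliably finds such signals must therefore give up some rejections of AdaFilter-SeqSid on other data sets.

AdaFilter-Env serves to prove sharpness. Its constants are not tuned, and we make no claim about its gains for moderate $m$. Theorem~\ref{thm:finite} and Corollary~\ref{cor:conservative}(i) allow many signals, but the exact envelope is proved only for one. The envelope for many signals, the boundary cases of Theorem~\ref{thm:envelope}, and the exact envelope under uniform nulls are not determined here.

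\appendix

\section{Technical Lemmas}

Call a data set \textit{generic} if its entries are distinct, lie in $(0,\infty)$, and differ from every $\lambda/k$, $k\in\mathbb N$. Data with a joint density are almost surely generic.

\begin{lemma}[Elementary properties]\label{lem:local}
\leavevmode
\begin{enumerate}
\item Replacing entries that exceed $\tau$ by other values exceeding $\tau$ leaves $M$ unchanged on $[0,\tau]$. It also leaves $\tau$, $\cA$, $\Delta$ and $\RS$ unchanged.
\item Either $\tau=f_l$ for some $l$, or $\tau=\lambda/\max(1,|\cA|)$.
\item If the $f_l$ are distinct, then $\Delta\le\tau$. For generic data, every feature outside $\RS$ has at least $r$ entries exceeding $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The replacement in (i) changes no comparison between an entry and a number $t\le\tau$. If no $f_l$ equals $\tau$, then $M(\tau)=|\cA|=M(\tau-)$, so equality holds in \eqref{eq:tau}. This proves (ii). If the $f_l$ are distinct, then $M(\tau)\le|\cA|+1$, so $\lambda\le\tau(|\cA|+1)$. For generic data, (ii) shows that no $s_i$ equals $\tau$, so unrejected features have $s_i>\tau$.
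\end{proof}

Let $x$ be generic. Let $D$ be a set of positions consisting of $r$ entries exceeding $\tau$ from each feature outside $\RS$. Write $\nu_{x,D}$ for the law that keeps the entries outside $D$ fixed and replaces those in $D$ by $\tau+E_{ij}$. Here and below, the $E_{ij}$ are independent exponential variables with mean $r$.

\begin{lemma}[A least favourable configuration]\label{lem:lfc}
Let $\tau$, $\cA$, $\Delta$ and $\RS(x)$ be computed at $x$. There is a configuration with data $X$ whose true PC nulls are the features outside $\RS(x)$, and which has the following properties:
\begin{enumerate}
\item $M_X(t)\le M_x(t)$ for all $t\le\tau$;
\item $s_i(X)=\max(f_i(x),Y_i)$ for $i\in\cA$, where the $Y_i$ are independent standard exponential variables;
\item given $B=\{Y_i>\tau\text{ for all }i\in\cA\}$, the law of $X$ is $\nu_{x,D}$.
\end{enumerate}
Consequently, $\nu_{x,D}(\cR\neq\RS)\le1-e^{-\Delta}$ for every $\cR\in\cU_m$.
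\end{lemma}

\begin{proof}
Declare the base nulls in $D$ true and the others false. Put $X_{ij}=x_{ij}$ outside $D$. For $(i,j)\in D$, put
\[
X_{ij}=\begin{cases}\max(f_i(x),E_{ij}),&i\in\cA,\\ \tau+E_{ij},&i\notin\cA.\end{cases}
\]
These entries are at least $E_{ij}$, so their $p$-values are valid. A pending feature keeps its $u-1$ smallest entries. Thus $f_i(X)=f_i(x)$, and (ii) holds with $Y_i=\min_{j:(i,j)\in D}E_{ij}$. Such a feature is counted by $M_x$ throughout $[f_i(x),\tau]$, while the contribution of every other feature on $[0,\tau]$ is unchanged. This proves (i). Part (iii) follows from memorylessness.

By (i), the threshold at $X$ is at least $\tau$. By (ii), AdaFilter-SeqSid therefore makes a false rejection almost surely on $B^c$, and so does $\cR$. On $B$, its rejection set is $\RS(x)$ by Lemma~\ref{lem:local}(i), so any further rejection is false. Since $\Pr(B)=e^{-\tau|\cA|}=e^{\Delta-\lambda}$, FWER control gives
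\[
1-e^{\Delta-\lambda}+e^{\Delta-\lambda}\,\nu_{x,D}(\cR\neq\RS)\le1-e^{-\lambda}.
\]
Rearranging proves the last claim.
\end{proof}

\begin{lemma}[Resampling bound]\label{lem:resample}
Suppose that the $p$-values are independent and have densities, and that those in a fixed set $\mathcal N$ of positions are uniform. Let $\mathcal E$ be the event that each feature outside $\RS$ has at least $r$ entries in $\mathcal N$ exceeding $\tau$. On $\mathcal E$, let $D$ consist of the first $r$ such entries of each of these features, in order of study index.

Given $\mathcal E$, $D$ and the entries outside $D$, the data have law $\nu_{x,D}$, where $x$ is any compatible generic data set. Hence, for $\cR\in\cU_m$ and $\delta\ge0$,
\[
\Pr(\cR\neq\RS,\ \mathcal E,\ \Delta\le\delta)\le1-e^{-\delta}.
\]
\end{lemma}

\begin{proof}
Fix $d\subseteq\mathcal N$ and the entries outside $d$. Suppose that some values of the entries in $d$ give $\mathcal E\cap\{D=d\}$, with threshold $t$. By Lemma~\ref{lem:local}(i), so do all values in $(t,\infty)^d$, with the same threshold and surplus. Any other values giving this event also have threshold $t$, because in both cases the entries in $d$ can be raised to $2\lambda$ without changing the threshold. The relevant section of $\mathcal E\cap\{D=d\}$ is thus exactly $(t,\infty)^d$. Fubini's theorem and memorylessness give the conditional law, and Lemma~\ref{lem:lfc} gives the bound.
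\end{proof}

For the next two lemmas, fix any configuration. For each $i\in\cH_0$, choose a set $T_i$ of $u-1$ studies containing all false base nulls of feature $i$. The first lemma adapts the counting argument of \citet[Lemmas~A.2 and~A.3]{Tran26} to allow a monotone weight.

\begin{lemma}[Weighted conditional validity]\label{lem:cv}
Let $i\in\cH_0$ and $0<t<\infty$. Condition on $(X_{ij})_{j\in T_i}$, and put $\ell=\#\{j\in T_i:X_{ij}\ge t\}$. For every bounded nondecreasing function $\phi\ge0$ of $(X_{ij})_{j\notin T_i}$,
\[
\E[\phi\,\ind\{f_i<t\}]\le e^{t(1-\ell/r)}\,\E[\phi\,\ind\{f_i<t\le s_i\}].
\]
\end{lemma}

\begin{proof}
Let $J=\{j\notin T_i:X_{ij}<t\}$. Then $f_i<t$ means $|J|\ge\ell$, and $f_i<t\le s_i$ means $|J|=\ell$. Both sides vanish if $\ell>r$, so assume $\ell\le r$. Put $g(K)=\E[\phi\,\ind\{J=K\}]$ and $\omega=e^{t/r}-1$.

For $j\notin T_i$, validity gives $\Pr(X_{ij}<t)\le\omega\Pr(X_{ij}\ge t)$. Conditioning on the other entries and using the monotonicity of $\phi$, we obtain $g(K\cup\{j\})\le\omega g(K)$ for $j\notin K$. Every set of size at least $\ell$ contains one of size $\ell$, so
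\[
\sum_{|K|\ge\ell}g(K)\le(1+\omega)^{r-\ell}\sum_{|K|=\ell}g(K).\qedhere
\]
\end{proof}

\begin{lemma}[Unused error probability]\label{lem:budget}
Let $V=|\RS\cap\cH_0|$. Let $L$ be the number of $i\in\cA\cap\cH_0$ with $X_{ij}\ge\tau$ for some $j\in T_i$, and put $\Lambda=\Delta+\tau L/r$. Then $0\le\Lambda\le\lambda$ and
\[
\E[\ind\{V=0\}e^{-\Lambda}]\ge1-\alpha.
\]
\end{lemma}

\begin{proof}
The bounds on $\Lambda$ follow from $L\le|\cA|$. Define $\sigma$ as in \eqref{eq:tau}, with $M$ replaced by
\[
M^\circ(t)=\#\{i\in\cH_0:f_i\le t\}+\#\{i\notin\cH_0:f_i\le t\le s_i\}.
\]
Let $\mathcal B=\{i\in\cH_0:f_i<\sigma\}$. Let $L^\circ$ count the $i\in\mathcal B$ with $X_{ij}\ge\sigma$ for some $j\in T_i$, and let $\mathcal S$ be the event that $s_i\ge\sigma$ for all $i\in\mathcal B$.

Fix $A\subseteq\cH_0$. Condition on all features outside $A$, and on $(X_{ij})_{j\in T_i}$ for $i\in A$. As in Lemma~\ref{lem:local}(ii), $\sigma$ equals some $f_l$ or some $\lambda/k$ with $k\in[m]$. On $\{\mathcal B=A\}$ it therefore belongs to the finite set $\{f_l:l\notin A\}\cup\{\lambda/k:k\in[m]\}$, which is fixed by the conditioning. For $t\in(0,\lambda]$ in this set, the event $\{\mathcal B=A,\sigma=t\}$ is either empty or equal to
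\[
\{f_i<t\text{ for all }i\in A\}\cap\{v\max(1,M^\circ(v))<\lambda\text{ for all }v<t\}.
\]
Indeed, on the first of these two events, the remaining requirements involve only features outside $A$. The indicator of the second event is nondecreasing in the entries of the features in $A$. Applying Lemma~\ref{lem:cv} to these features one at a time gives, conditionally,
\[
\Pr(\mathcal B=A,\sigma=t)\le\E\bigl[\ind\{\mathcal B=A,\sigma=t\}\ind_{\mathcal S}\,e^{t|A|-tL^\circ/r}\bigr].
\]
Sum over $t$, remove the conditioning, and sum over $A$. This yields
\[
1\le\E\bigl[\ind_{\mathcal S}\,e^{\sigma|\mathcal B|-\sigma L^\circ/r}\bigr].
\]
On $\mathcal S$, every true PC null has $s_i\ge\sigma$, so $M=M^\circ$ on $[0,\sigma]$. Hence $\tau=\sigma$, $V=0$, $\mathcal B=\cA\cap\cH_0$ and $L^\circ=L$. The exponent is then at most $\lambda-\Lambda$, which proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:passage}}

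Put $t_0=0$. The thresholds are nondecreasing, so $\cR^{(k)}=\{i:s_i<t_k\}$. Suppose that $t_k\le\tau$. For $t>\tau$, the count $\#\{i\notin\cR^{(k)}:f_i<t\}$ is at least $M(\tau)$. Such a $t$ is infeasible, either because $tM(\tau)>\lambda$ or because $M(\tau)=0$ and $\tau=\lambda$. By induction, $t_k\le\tau$ for all $k$.

If $t_k<\tau$, then $t_k\max(1,M(t_k))<\lambda$. The count equals $M(t_k)$ for $t$ just above $t_k$, so $t_{k+1}>t_k$. The sequence can therefore stabilise only at $\tau$.\qed

\section{Proof of Theorem~\ref{thm:finite}}

Apply Lemma~\ref{lem:resample} under the global null, with $\mathcal N=[m]\times[n]$. The event $\mathcal E$ holds almost surely by Lemma~\ref{lem:local}(iii), which gives (i). Taking $\delta=0$ gives (ii), since $\Pr_0$ is Lebesgue measure.\qed

\section{Proofs of Theorem~\ref{thm:surplus} and Corollary~\ref{cor:conservative}}\label{app:surplus}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
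\textit{Step 1: scales.} Let $q_\theta$ be the distribution function of an entry with effect $\theta$. Its density is
\[
q_\theta'(t)=r^{-1}e^{-t/r}e^{-\theta^2/2}\cosh(\theta z_t),\qquad 2\Phi(-z_t)=1-e^{-t/r}.
\]
For each $c>0$, $z_{ct}-z_t\to0$ as $t\downarrow0$, so this density is slowly varying at zero. Karamata's theorem gives $tq_\theta'(t)/q_\theta(t)\to1$, and hence $q_\theta(t)=t^{1+o(1)}$. Define
\[
G(t)=\E\sum_{|T|=u-1}\prod_{j\in T}q_{\theta_{1j}}(t).
\]
Let $c_m$ solve $mc_mG(c_m)=\lambda$, and put $k_m=\lambda/c_m=mG(c_m)$. Then $c_m=m^{-1/u+o(1)}$. Set $a=c_m(1-k_m^{-1/4})$ and $b=c_m(1+k_m^{-1/4})$.

\textit{Step 2: removing the rejected features.} Near zero, the density of $s_i$ is at most $t^{u-1+o(1)}$. Thus $J=\{i:s_i\le b\}$ has expected size at most $m^{o(1)}$, and the expected number of $s_i$ in $[a,b]$ tends to zero. With probability tending to one,
\begin{equation}\label{eq:good}
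|J|\le k_m^{1/4}\quad\text{and}\quad s_i<a\text{ for all }i\in J.
\end{equation}
Condition on $J$ and the data of its features, assuming \eqref{eq:good}. All subsequent estimates are uniform in this conditioning.

For $t\le b$, the count $N(t)=\#\{i\notin J:f_i\le t\}$ is binomial, with $m-|J|$ trials and success probability
\[
G_b(t)=\frac1{\Pr(s_1>b)}\,\E\sum_{|T|=u-1}\prod_{j\in T}q_{\theta_{1j}}(t)\prod_{j\notin T}\bigl(1-q_{\theta_{1j}}(b)\bigr).
\]
It follows that $tG_b'(t)/G_b(t)\to u-1$ uniformly on $(0,b]$, and that $\mu(t)=\E N(t)$ satisfies $\mu(c_m)=k_m+o(\sqrt{k_m})$. Hence, uniformly for bounded $z$,
\begin{equation}\label{eq:mean}
k-\mu(\lambda/k)=uz\sqrt{k_m}+o(\sqrt{k_m})\quad\text{when }k=k_m+z\sqrt{k_m}.
\end{equation}
The variance of $N(\lambda/k)$ is asymptotic to $k_m$.

For $t\le a$, we have $M(t)+1\le N(c_m)+|J|+1=k_m+O_p(\sqrt{k_m})$, whereas $\lambda/a\ge k_m+k_m^{3/4}$. So $\tau_h>a$ with probability tending to one. On $[a,b]$ we have $M=N$, and $t(N(t)+h)$ is nondecreasing. Chebyshev's inequality and \eqref{eq:mean} now give
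\begin{equation}\label{eq:tight}
\lambda/\tau_h=k_m+O_p(\sqrt{k_m}).
\end{equation}
With probability tending to one, $\tau_h$ thus lies in $(a,b)$, it is the first $t$ with $t(N(t)+h)\ge\lambda$, and $\cR_0=\cR_1=J$. This proves (i).

\textit{Step 3: zero surplus.} Outside an event of vanishing probability, $\Delta_h=0$ holds exactly when $N(\lambda/k)+h=k$ for an integer $k\ge\lambda/b$. This integer is unique and $\tau_h=\lambda/k$. By \eqref{eq:mean} and the local limit theorem for binomial laws with diverging variance,
\[
\Pr\bigl(N(\lambda/k)=k-h\bigr)=\frac{\varphi(uz)+o(1)}{\sqrt{k_m}}
\]
uniformly for $|z|\le C$, where $\varphi$ is the standard normal density. Sum over these integers and then let $C\to\infty$, using \eqref{eq:tight}. We obtain $\Pr(\Delta_h=0)\to\int\varphi(uz)\,dz=1/u$.

Suppose that both surpluses vanish, with $\tau_0=\lambda/k$ and $\tau_1=\lambda/k'$. Then $k'\ge k$, $N(\lambda/k)=k$ and $N(\lambda/k')=k'-1$. These relations force $k'=k+1$. So both vanish exactly when $N(\lambda/(k+1))=N(\lambda/k)=k$ for some $k$. Given $N(\lambda/k)=k$, this has probability
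\[
\left(\frac{G_b(\lambda/(k+1))}{G_b(\lambda/k)}\right)^k\longrightarrow e^{-(u-1)}.
\]
The same summation completes the proof of (ii).

\textit{Step 4: small positive surplus.} Fix $\eta\in(0,1)$. Suppose that $0<\Delta_h<\eta\tau_h$, and let $k$ be the number of pending features, including the dummy if $h=1$. By Lemma~\ref{lem:local}(ii), $\tau_h=f_l$ for some $l\notin J$. Moreover, $f_l\in(\lambda/(k+\eta),\lambda/k)$, and exactly $k-h$ other features outside $J$ have $f_i<f_l$.

For $|k-k_m|\le C\sqrt{k_m}$, the expected number of $f_l$ in this interval is $O(\eta)$. Given $f_l$, the required binomial count has probability $O(k_m^{-1/2})$. These values of $k$ therefore contribute $O(C\eta)$ in total. By \eqref{eq:tight},
\[
\lim_{\eta\downarrow0}\limsup_m\Pr(0<\Delta_h<\eta\tau_h)=0.
\]
Together with (i), this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conservative}]
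Part (i) combines Theorems~\ref{thm:finite}(ii) and~\ref{thm:surplus}(ii). For (ii), $\Delta\le\tau\le2c_m$ with probability tending to one, so Theorem~\ref{thm:finite}(i) gives $\Pr_0(\cR\neq\RS)\to0$. Step~2 shows that $\RS=\{i:s_i\le c_m\}$ with probability tending to one. Under the global null,
\[
m\Pr{}_0(s_1\le c_m)\sim m\binom nu\Bigl(\frac{c_m}r\Bigr)^u\sim\frac{mc_mG(c_m)}u=\frac\lambda u.
\]
The probability of a rejection thus tends to $1-e^{-\lambda/u}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fwer}}

We use the notation of Lemma~\ref{lem:budget}. If AdaFilter-Env makes a false rejection while $V=0$, then $T_i$ is cleared for some $i\in\cH_0$. We bound the two rules separately.

\textit{Rule (a).} Put $T=T_i$ and $V'=|\cR^{iT}\cap\cH_0|$. If $V=0$ and (a) holds, then $V'=0$. The variables $V'$, $\Delta^{iT}$ and $w_{iT}$ do not involve $(X_{ij})_{j\notin T}$, and $Q_{iT}$ is a valid $p$-value computed from those entries. Hence
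\[
\Pr(V=0,\text{ (a) holds})\le\varepsilon\,\E[\ind\{V'=0\}w_{iT}\Delta^{iT}].
\]
The event that $X_{ij}>\lambda$ for all $j\notin T$ is independent of the integrand and has probability at least $e^{-\lambda}$. On it, $V=V'$ and $\Delta=\Delta^{iT}$ by Lemma~\ref{lem:local}(i). The bound is therefore at most $\varepsilon e^\lambda\E[\ind\{V=0\}w_{iT}\Delta]$. Since $\sum_{i\in\cH_0}w_{iT_i}\le1$, rule (a) contributes at most $\varepsilon e^\lambda\E[\ind\{V=0\}\Delta]$ in total.

\textit{Rule (b).} If $n<2u-1$, this rule never applies, because $\varepsilon\tau\le\lambda e^{-2\lambda}<1$. Otherwise, let $\mathcal E_i$ be the event that $V=0$ and $i$ is counted in $L$. A pending feature has exactly $u-1$ entries below $\tau$. On $\mathcal E_i$, at least $r-u+1=n-2u+2$ studies $j\notin T_i$ therefore have $X_{ij}\ge\tau$. Partition $\mathcal E_i$ into events $\mathcal E_{iK}$ according to the set $K$ of the first $n-2u+2$ such studies.

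Fix $K$. Let $X'$ be the data with $X_{ij}$ replaced by $\infty$ for $j\in K$, and let $\tau'$ be its threshold. On $\mathcal E_{iK}$, this replacement keeps $f_i$ fixed and keeps $s_i\ge\tau$. Hence $\tau'=\tau$ and $X'\in\mathcal E_{iK}$. Also, $Q_i^*$ is at least Fisher's combination of $(P_{ij})_{j\in K}$, which is valid and independent of $X'$. Consequently,
\[
\Pr(\mathcal E_{iK},\ Q_i^*<\varepsilon\tau/r)\le\frac\varepsilon r\E[\tau'\ind\{X'\in\mathcal E_{iK}\}]\le\frac{\varepsilon e^\lambda}r\E[\tau\ind_{\mathcal E_{iK}}].
\]
For the last inequality, intersect with the independent event that $X_{ij}>\lambda$ for all $j\in K$, and apply Lemma~\ref{lem:local}(i) as before. Summing over $K$ and $i$, rule (b) contributes at most $\varepsilon e^\lambda\E[\ind\{V=0\}\tau L/r]$.

Finally, $\varepsilon e^\lambda=e^{-\lambda}$, and $e^{-\lambda}y\le1-e^{-y}$ for $0\le y\le\lambda$. By Lemma~\ref{lem:budget}, the FWER is at most
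\[
\Pr(V>0)+\E[\ind\{V=0\}(1-e^{-\Lambda})]=1-\E[\ind\{V=0\}e^{-\Lambda}]\le\alpha.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:envelope}}\label{app:envelope}

In this appendix, $(\tau_h,\Delta_h,\cR_h)$ are computed from the $m-1$ features other than $I$. These features follow the global null, so Theorem~\ref{thm:surplus} applies. In particular,
\begin{equation}\label{eq:constants}
\Pr(\Delta_h>0)\to1-\frac1u,\qquad\Pr(\Delta_0>0,\Delta_1>0)\to\frac{u-2+e^{1-u}}u.
\end{equation}
We abbreviate ``with probability tending to one'' to w.h.p.

Feature $I$ adds either $0$ or $1$ to $M(t)$, so $\tau_1\le\tau\le\tau_0$. Since $X_{Ij}=m^{-\rho_j+o_p(1)}$, we have $s_I=m^{-\rho_u+o_p(1)}$. This proves both claims about AdaFilter-SeqSid. Assume from now on that $\rho_u<1/u$. Then w.h.p.\ $X_{Ij}>\tau_0$ for all $j\ge u$, and $\RS=\cR_0=\cR_1$. Directly from \eqref{eq:tau},
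\begin{equation}\label{eq:versions}
(\tau,\Delta,\RS)=
\begin{cases}
(\tau_0,\Delta_0,\cR_0)&\text{if }f_I>\tau_0,\\
(\tau_1,\Delta_1,\cR_1)&\text{if }f_I<\tau_1\le s_I.
\end{cases}
\end{equation}
The first case holds w.h.p.\ if $\rho_{u-1}<1/u$, and the second holds w.h.p.\ if $\rho_{u-1}>1/u$.

\subsection*{Attainment}

Write $\rho(T)=\sum_{j\in T}\rho_j$. A product of $k$ independent uniform variables has distribution function $y\sum_{l<k}(-\log y)^l/l!$. Hence
\[
Q_{IT}=m^{-\Sigma_1+\rho(T)+o_p(1)},\qquad Q_I^*=m^{-\Sigma_{2u-1}+o_p(1)}.
\]
Given the data of feature $I$, the count in the definition of $w_{IT}$ has mean at most $1+m^{1-\rho(T)+o_p(1)}$. Since $\Sigma_1-\rho(T)\ge\Sigma_u$ and $C_m=O(\log m)$, Markov's inequality gives
\begin{equation}\label{eq:rank}
\max_TQ_{IT}/w_{IT}\le m^{-\Gamma+o_p(1)}.
\end{equation}
This calculation does not use the assumption $\rho_u<1/u$.

Let $\Gamma>1/u$. By \eqref{eq:rank} and Theorem~\ref{thm:surplus}(iii), w.h.p.\ $\Delta_h>0$ implies $Q_{IT}<\varepsilon w_{IT}\Delta_h$ for all $T$. In the data defining $(\Delta^{IT},\cR^{IT})$, feature $I$ has $f=\max_{j\in T}X_{Ij}$ and $s=\infty$. We apply \eqref{eq:versions} to these data. Each of the following statements holds w.h.p.

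In case (ii), every $T$ contains some $j\ge u-1$, so $(\Delta^{IT},\cR^{IT})=(\Delta_0,\cR_0)$. Rule (a) clears every $T$ when $\Delta_0>0$.

In cases (iii) and (iv), $T=[u-1]$ gives $(\Delta^{IT},\cR^{IT})=(\Delta_1,\cR_1)$, and is cleared when $\Delta_1>0$. Every other $T$ contains some $j\ge u$. In case (iii), rule (b) clears all these other sets. In case (iv), they give $(\Delta_0,\cR_0)$, so rule (a) clears them when $\Delta_0>0$.

By \eqref{eq:constants}, the lower limit of the power of AdaFilter-Env is at least the stated value in each case.

\subsection*{Upper bounds}

Choose any $\cR\in\cU_m$ for each $m$. Theorem~\ref{thm:finite}(ii) gives
\begin{equation}\label{eq:needsurplus}
\Pr(I\in\cR,\ \Delta=0)\to0.
\end{equation}
With \eqref{eq:constants} and \eqref{eq:versions}, this settles cases (ii) and (iii).

For the other cases, we change the measure. If $\mathcal L$ is the density of $\Pr$ with respect to a law $\Pr'$, then every event $F$ and every $K>0$ satisfy
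\begin{equation}\label{eq:change}
\Pr(F)\le\Pr(\mathcal L>K)+K\Pr{}'(F).
\end{equation}
The likelihood ratio of $P_{Ij}$ against the uniform law is $e^{-\theta_{Ij}^2/2}\cosh(\theta_{Ij}Z_{Ij})$, which is $m^{\rho_j+o_p(1)}$ under $\Pr$. Put $\delta=m^{-1/u+\xi}$, where $\xi>0$ will be taken small. Then $\Delta\le\tau\le\tau_0\le\delta$ w.h.p.

\textit{Case (i) with $\Sigma_1-1<1/u$.} Take $\Pr'=\Pr_0$. Then $\mathcal L=m^{-1}\sum_i\mathcal L_i$, where $\mathcal L_i$ is the likelihood ratio for a signal at feature $i$. Given $I$, each $\mathcal L_i$ with $i\neq I$ has mean one. Therefore $\mathcal L=m^{\Sigma_1-1+o_p(1)}+O_p(1)$ under $\Pr$. The event $F=\{\cR\neq\RS,\Delta\le\delta\}$ has $\Pr_0(F)\le\delta$ by Theorem~\ref{thm:finite}(i). Apply \eqref{eq:change} with $K=m^{\max(\Sigma_1-1,0)+\xi}$. For small $\xi$, this gives $\Pr(F)\to0$, so the power tends to zero.

\textit{Case (i) with $\Sigma_u<1/u$.} Condition on $I=i$; none of the bounds below depends on $i$. Let $\Pr'$ make $P_{ij}$ uniform for all $j\ge u$, so that $\mathcal L=m^{\Sigma_u+o_p(1)}$. Apply Lemma~\ref{lem:resample} under $\Pr'$, with $\mathcal N$ containing all positions except $(i,1),\dots,(i,u-1)$. The event $F=\{\cR\neq\RS,\mathcal E,\Delta\le\delta\}$ has $\Pr'(F)\le\delta$. Taking $K=m^{\Sigma_u+\xi}$ gives $\Pr(F)\to0$ for small $\xi$. Under $\Pr$, the event $\mathcal E$ holds w.h.p., because $X_{ij}>\tau_0$ for all $j\ge u$ w.h.p. Again the power tends to zero.

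\textit{Case (iv).} By \eqref{eq:needsurplus} and \eqref{eq:versions}, $\Pr(I\in\cR,\Delta_1=0)\to0$. In view of \eqref{eq:constants}, it suffices to prove that $\Pr(I\in\cR,\Delta_0=0)\to0$.

Condition on $I=i$. Let $\Pr'$ make $P_{ij}$ uniform for all $j\ge2u-1$, so that $\mathcal L=m^{\Sigma_{2u-1}+o_p(1)}$. Let $H$ be the event that
\[
\Delta_0=0,\quad\cR_0=\cR_1,\quad\tau_0\le\delta,\quad\max_{j<u}X_{ij}<\tau_1,\quad\min_{j\ge u}X_{ij}>\tau_0.
\]
Under $\Pr$, all these conditions except the first hold w.h.p. By \eqref{eq:change} with $K=m^{\Sigma_{2u-1}+\xi}$, it is enough to show that
\begin{equation}\label{eq:claim}
\Pr{}'(i\in\cR,\ H)\le e^{2\delta}-1.
\end{equation}

Apply the conditioning of Lemma~\ref{lem:resample} to the $m-1$ null features alone. Their conditional law is $\nu_{y,D}$ for a generic $y$. Since $\tau_1\le\tau_0$, this conditioning fixes both triples $(\tau_h,\Delta_h,\cR_h)$. Condition also on the values $x_{ij}$ of the entries with $j\le2u-2$, and on $H$. The entries of feature $i$ with $j\ge2u-1$ are then distributed as $\tau_0+E_{ij}$. Let $p$ be the conditional probability that $i\in\cR$.

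We construct a configuration in which $H_i^{u/n}$ is true. Give the other features the configuration of Lemma~\ref{lem:lfc} for $(y,D)$. Its event $B$ has probability $e^{-\lambda}$, since $\Delta_0=0$. Generate the entries of feature $i$ independently, as follows.
\begin{itemize}
\item For $j<u$, the base null is true. The entry equals $x_{ij}$ with probability $1-e^{-x_{ij}/r}$, and equals $\infty$ otherwise.
\item For $u\le j\le\min(n,2u-2)$, the base null is false and the entry equals $x_{ij}$.
\item For $j\ge2u-1$, the base null is true and the entry is $\tau_0+E_{ij}$.
\end{itemize}
All null $p$-values are valid, and at most $u-1$ base nulls of feature $i$ are false.

Let $W$ be the event that the first $u-1$ entries of feature $i$ are all finite. It has positive probability and is independent of the other features. On $W^c$, we have $f_i>\tau_0$, so the threshold is at least $\tau_0$ by Lemma~\ref{lem:lfc}(i). A false rejection then occurs almost surely on $B^c$, which has probability $\alpha$. The probability of a false rejection given $W^c$ is thus at least $\alpha$. FWER control forces the corresponding probability given $W$ to be at most $\alpha$.

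Now condition on $W$. The count is at most $M_y(t)+1$ on $[0,\tau_0]$, so the threshold is at least $\tau_1$. Put
\[
\cA'=\{l\neq i:f_l(y)<\tau_1\le s_l(y)\}.
\]
Because $\cR_0=\cR_1$, all these features are pending at $y$. By Lemma~\ref{lem:local}(iii),
\[
\tau_1|\cA'|=\lambda-\Delta_1-\tau_1\ge\lambda-2\delta.
\]
By Lemma~\ref{lem:lfc}(ii), a false rejection occurs if $Y_l<\tau_1$ for some $l\in\cA'$. This event has probability at least $1-e^{2\delta-\lambda}$ and is disjoint from $B$. Given $W\cap B$, the data have exactly the conditional law that defines $p$, and rejecting feature $i$ is an error. Therefore
\[
1-e^{2\delta-\lambda}+e^{-\lambda}p\le\alpha=1-e^{-\lambda}.
\]
Thus $p\le e^{2\delta}-1$. Averaging proves \eqref{eq:claim} and completes the proof.\qed

\section{Proof of Theorem~\ref{thm:uniform}}

Call a data set \textit{regular} if $t\,\#\{l:f_l<\tau,\ s_l\ge t\}<\lambda$ for every $t<\tau$. Let $x$ be generic and regular, with $\Delta=0$. Replace the $r$ largest entries of each pending feature by $E_{ij}$, declaring their base nulls true. Keep all other entries fixed, declaring their base nulls false. This configuration has exactly uniform null $p$-values.

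For $t<\tau$, its count $M(t)$ is at most $\#\{l:f_l(x)<\tau,\ s_l(x)\ge t\}$. By regularity, its threshold is at least $\tau$. A false rejection therefore occurs whenever one of the new entries is below $\tau$, an event of probability $1-e^{-\tau|\cA|}=\alpha$. Given that all the new entries exceed $\tau$, the procedure $\cR$ must almost surely reject no pending feature.

Regularity is unaffected by the replacements in Lemma~\ref{lem:local}(i). The Fubini argument of Lemma~\ref{lem:resample}, with $D$ restricted to pending features, thus shows that $\cR\cap\cA=\varnothing$ at almost every regular data set with $\Delta=0$.

Suppose that $\rho_{u-1}>1/u$. As in Appendix~\ref{app:envelope}, w.h.p.\ feature $I$ is pending and $(\tau,\Delta)=(\tau_1,\Delta_1)$. The data are also regular w.h.p. To see this, apply \eqref{eq:good} and \eqref{eq:tight} to the null features. For $a\le t<\tau$, the count in the definition of regularity equals $|\cA|$. For $t<a$, it is at most $|\cA|+|J|\le k_m+O_p(\sqrt{k_m})$, which is below $\lambda/a$ w.h.p. Hence
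\[
\Pr(I\in\cR)\le\Pr(\Delta_1>0)+o(1)=1-1/u+o(1).
\]

If instead $\cR$ is partially monotone, divide $P_{I1},\dots,P_{I,u-1}$ by $m$. This cannot decrease the power. The modified data have a joint density and satisfy $f_I<\tau_1\le s_I$ w.h.p., so the same argument applies.\qed

\end{document}
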